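\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hardy}{\mathcal{H}}
\DeclareMathOperator{\MaxSE}{MaxSE}
\DeclareMathOperator{\MeanSE}{MeanSE}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Quantized Matrix Factorization for Differentially Private Continual Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how accurate a matrix factorization mechanism for private continual counting can be when each factor contains only $q$ distinct numbers. Without this restriction, the optimal error for a stream of length $n$ is $\frac1\pi\log n+O(1)$. We show that the restriction multiplies the leading constant by $1+\exp(-\Theta(q^{2/3}))$. Equally spaced numbers achieve this rate, and no other choice of numbers improves the exponent $2/3$. Consequently, $\frac32\log_2\log(1/\zeta)+O(1)$ bits per entry are necessary and sufficient to come within a factor $1+\zeta$ of the optimum on long streams. With one bit per entry, the loss is exactly $\pi^2/(8G)\approx1.347$, where $G$ is Catalan's constant. This loss disappears if only one of the two factors is quantized.
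\end{abstract}

\maketitle

\section{Introduction}

Many statistics about individuals have to be published repeatedly while the data are still arriving. Differential privacy \cite{DMNS} under continual observation \cite{DNPR,CSS} protects the whole sequence of such releases. Its basic task is to compute \textbf{private prefix sums}, which also arise in private model training, where the summands are gradients \cite{Denisov}.

The standard tool for this task is the \textbf{Matrix Factorization Mechanism} \cite{Li}. Let $M\in\R^{n\times n}$ be the matrix with $M_{t,s}=1$ for $s\le t$ and $M_{t,s}=0$ otherwise. Given a factorization $M=LR$ with $L\in\R^{n\times m}$ and $R\in\R^{m\times n}$, the mechanism releases $L(Rx+z)=Mx+Lz$, where $x$ is the stream and $z$ is Gaussian noise. Up to a factor that depends only on the privacy parameters, its maximum and mean errors are
\begin{equation*}
\MaxSE(L,R)=\|L\|_{2\to\infty}\|R\|_{1\to2},\qquad
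\MeanSE(L,R)=\frac1{\sqrt n}\|L\|_F\|R\|_{1\to2}.
\end{equation*}
Here $\|\cdot\|_{2\to\infty}$ and $\|\cdot\|_{1\to2}$ denote the largest Euclidean norm of a row and of a column.

For factors with arbitrary real entries, these errors are well understood. The \textbf{Group Algebra Factorization} of Henzinger and Upadhyay \cite{HU} has error at most $1+\frac{\log n}{\pi}$. The additive constant was lowered in \cite{NSR}, and Henzinger, Kalinin, Upadhyay and Upadhyay \cite{HKUU} recently showed that the optimum of both errors is
\begin{equation*}
\frac{\log n}{\pi}+\frac{\gamma+\log(16/\pi)}{\pi}+o(1),
\end{equation*}
where $\gamma$ is Euler's constant.

A second line of work makes the factors simpler. In \textbf{binning}, introduced by Andersson and Pagh \cite{APbin}, each row of $L$ is constant on a few subsegments. Henzinger, Kalinin and Upadhyay \cite{HKU} showed that the group algebra factorization can be binned with $O_\zeta(\sqrt n(\log n)^{3/2})$ subsegments at the cost of a factor $1+\zeta$ in the error. In a footnote, they distinguish binning from \textbf{quantization}, which limits the values of the entries regardless of their positions. Since their binned matrix is circulant, it happens to be quantized as well: all rows share one list of values. Their right factor, which is obtained by matrix inversion, has no such structure.

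This raises the question that we study: \emph{how many distinct values must $L$ and $R$ contain if $LR=M$ holds exactly and the error is nearly optimal?} Factors with small integer entries are of particular interest. For an integer stream, $Rx$ is then an integer vector, so discrete Gaussian noise \cite{CKS} can be added with no rounding step, and the estimates remain exactly unbiased.

\subsection{Contribution}

We say that a factorization has \textbf{$q$ levels} if each of $L$ and $R$ contains at most $q$ distinct numbers. The inner dimension $m$ is unrestricted. We write $\MaxSE_q(n)$ and $\MeanSE_q(n)$ for the infima of the two errors over such factorizations. Our main result determines how fast the cost of quantization decays with $q$.

\begin{theorem}[Main Theorem]\label{thm:main}
There are absolute constants $c,C>0$ such that, for every $q\ge2$,
\begin{equation*}
\big(1+e^{-Cq^{2/3}}\big)\frac{\log n-1}{\pi}
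\le\MeanSE_q(n)\le\MaxSE_q(n)\le
\big(1+e^{-cq^{2/3}}+o(1)\big)\frac{\log n}{\pi},
\end{equation*}
where $o(1)$ refers to $n\to\infty$ with $q$ fixed. The upper bound is attained by scalar multiples of matrices whose entries are odd integers in $(-q,q)$. The lower bound holds for all $n$, even if every column of $L$ and every row of $R$ uses its own set of $q$ real numbers.
\end{theorem}

Thus an error within a factor $1+\zeta$ of the optimum, for all large $n$, takes $\Theta(\log^{3/2}(1/\zeta))$ levels as $\zeta\to0$. An error within an additive constant of the optimum takes $\Omega((\log\log n)^{3/2})$ levels. For \textbf{one-bit} factors, we find the exact leading constant. Let $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$.

\begin{theorem}[One-bit factors]\label{thm:onebit}
Both $\MeanSE_2(n)$ and $\MaxSE_2(n)$ equal
\begin{equation*}
\frac{\pi}{8G}\log n+O(1),\qquad\text{where }\frac{\pi}{8G}\approx0.4287,
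\end{equation*}
and scalar multiples of $\pm1$ matrices attain this error. If only one of the factors, either $L$ or $R$, has to be a $\pm1$ matrix, then both optimal errors are $\frac1\pi\log n+O(1)$.
\end{theorem}

The factorizations in both theorems have inner dimension $O(n^2\log^3n)$, with a constant that depends on $q$. Corollary~\ref{cor:sparse} shows that $(1+\zeta)$-optimal quantized factors can also have linear inner dimension and logarithmically many bins per row.

\begin{remark}[Difference from Related Works]
The smooth binary mechanism \cite{APsmooth} has two levels and leading constant $1/(2\log2)\approx0.721$. Applying Krivine's two-dimensional Grothendieck inequality \cite{Krivine} to each frequency of the group algebra factorization would give $\sqrt2/\pi\approx0.450$. Theorem~\ref{thm:onebit} improves on both and is optimal. For larger $q$, the recursion of Dvijotham et al.\ \cite{DMPST}, started from a square root factorization of size $q-1$, has $q$ levels and loses a factor $1+O(1/\log q)$. The closest lower bound that we know of is due to Arkhipov and Kalinin \cite{AK}. It concerns $\{0,1\}$ factors under pure differential privacy, where the error is a different quantity.
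\end{remark}

\section{Preliminaries}

Rows and columns of $M$ are indexed from $0$ to $n-1$, and $E$ is the all-ones matrix. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

We equip $\T=\R/2\pi\mathbb Z$ with the uniform probability measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\T)$, and $\hat f(k)$ for Fourier coefficients. The \textbf{Hilbert transform} is
\begin{equation*}
Hf(x)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_0^{2\pi}f(y)\cot\frac{x-y}2\,dy,
\qquad \widehat{Hf}(k)=-i\sgn(k)\hat f(k).
\end{equation*}
It is antisymmetric, vanishes on constants, and is an isometry on functions of mean zero.

\begin{definition}[Alignment]
The alignment of two nonzero real functions $f,g\in L^2(\T)$ is
\begin{equation*}
\alpha(f,g)=\frac{\langle Hf,g\rangle}{\|f\|\,\|g\|}\le1.
\end{equation*}
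We denote by $\alpha_q$ its supremum over functions $f,g$ that take at most $q$ values each.
\end{definition}

Let $\Hardy$ be the \textbf{Hardy space} of complex functions $Z\in L^2(\T)$ with $\hat Z(k)=0$ for $k\le0$. We use three standard facts \cite{Garnett}. First, a bounded analytic function on the unit disc that vanishes at $0$ has radial limits almost everywhere, and they define an element of $\Hardy$. Second, $\Ex\log|1-wZ|\ge0$ for all $Z\in\Hardy$ and $w\in\mathbb C$. Third, $\Hardy$ consists of the functions $u+iHu$ with $u\in L^2(\T)$ real and of mean zero. Minimizing over $u$ gives, for $\phi=f+ig$,
\begin{equation}\label{eq:dist}
\dist(\phi,\Hardy)^2=\tfrac12\|\phi\|^2+\tfrac12|\Ex\phi|^2-\langle Hf,g\rangle.
\end{equation}

We also need the distribution of the Hilbert transform of an indicator function.

\begin{theorem}[Stein and Weiss \cite{SW}]\label{thm:SW}
If $A\subset\T$ has probability $a/\pi\in(0,1)$, then for $y>0$,
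\begin{equation*}
\Pr[H\one_A>y]=\Pr[H\one_A<-y]=\frac1\pi\arctan\frac{\sin a}{\sinh\pi y}.
\end{equation*}
\end{theorem}

This theorem is often stated for $|H\one_A|$, so we recall why the signed form holds. Map the strip $0<\operatorname{Re}z<1$ conformally onto the disc, sending $a/\pi$ to $0$. The image of $\one_A+iH\one_A$ is a function of modulus one whose positive powers all have mean zero, so it is uniformly distributed. Hence the law of $H\one_A$ depends only on $a$, and it can be computed on an arc.

\section{Results}

\subsection{Factorizations and Waveforms}

We first reduce the problem to a question about alignment that no longer involves $n$. All lemmas are proved in the Appendix.

The first direction uses the Hilbert transform as a dual witness, an idea that goes back to Kwapie\'n and Pe{\l}czy\'nski \cite{KP}.

\begin{lemma}[From factorizations to waveforms]\label{lem:dual}
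If $M=LR$, and every column of $L$ and every row of $R$ contains at most $q$ distinct numbers, then
\begin{equation*}
\MeanSE(L,R)\ge\frac{\log n-1}{\pi\alpha_q}.
\end{equation*}
\end{lemma}

For the converse, we start from the group algebra factorization. By \cite{HKU}, it is built from a square root of $2M-E$, and this matrix has the Fourier expansion
\begin{equation*}
(2M-E)_{t,s}=\frac1n\sum_{l=1}^n\frac{\sin\big(\theta_l(t-s+\frac12)\big)}{\sin(\theta_l/2)},
\qquad\theta_l=\frac{\pi(2l-1)}n.
\end{equation*}
Each term correlates a sine wave in $t$ with a cosine wave in $s$, and frequency $\theta$ has weight roughly proportional to $d\theta/\theta$. This weight is invariant under dilation. We can therefore replace cosine and sine by other periodic waveforms $f$ and $g$: their higher harmonics reproduce nearly the same matrix.

\begin{lemma}[From waveforms to factorizations]\label{lem:primal}
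Fix real functions $f,g$ with $\|f\|,\|g\|\ge1$ and $\alpha(f,g)>0$, such that $f$ is bounded and $\Pr[|g|>y]$ decays exponentially in $y$. Put
\begin{equation*}
D_n=2\sum_{k\ge1}|\hat f(k)\hat g(k)|\,\big(7+4\log\min\{k,n\}\big).
\end{equation*}
For $n\ge2$, there is a factorization $M=LR$ of inner dimension $O(n^2\log^3n)$ with
\begin{equation*}
\MaxSE(L,R)\le\frac{\log n+D_n}{\pi\alpha(f,g)}+O(1),
\end{equation*}
where the implied constants depend on $f$ and $g$. Every entry of $R$ is $\pm1$ or a value of $f$. If $f$ and $g$ are integer-valued, then, up to one common scalar, every entry of $L$ is $\pm1$ or a value of $\pm g$.
\end{lemma}

Since $\sum_k|\hat f(k)\hat g(k)|<\infty$, dominated convergence gives $D_n=o(\log n)$. If $|\hat f(k)\hat g(k)|=O(k^{-2})$, then $D_n=O(1)$.

\subsection{Waveforms with Few Levels}

It remains to estimate $\alpha_q$. For two levels, square waves are optimal. The resulting constant is familiar from sharp inequalities for the Hilbert transform; its reciprocal is the weak-type constant of Davis \cite{Davis}.

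\begin{lemma}[Two levels]\label{lem:two}
We have $\alpha_2=\alpha(\sgn\cos,\sgn\sin)=8G/\pi^2$.
\end{lemma}

For large $q$, rounding cosine and sine to a grid guarantees only $1-\alpha=O(q^{-2})$. By \eqref{eq:dist}, however, we may round any element of $\Hardy$ in place of $e^{ix}$. We choose one whose values already lie very close to the grid.

\begin{lemma}[Construction]\label{lem:upper}
For every sufficiently large even $q$, there are functions $f,g$ whose values are odd integers in $(-q,q)$ and which satisfy $\alpha(f,g)\ge1-e^{-cq^{2/3}}$.
\end{lemma}

The following picture explains the exponent. Run a planar Brownian motion until it comes within distance $e^{-\ell}$ of a grid point. As is well known from the study of perforated domains \cite{RT}, it travels a distance of about $\sqrt\ell$. It therefore escapes a $q\times q$ grid with probability $\exp(-\Theta(q/\sqrt\ell))$. The two sources of rounding error balance at $\ell=q^{2/3}$.

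The hardest step is to show that no other choice of levels does better, although levels may form clusters or spread over arbitrarily many orders of magnitude.

\begin{lemma}[Optimality of the exponent]\label{lem:lower}
For every $q\ge2$, we have $\alpha_q\le1-e^{-Cq^{2/3}}$.
\end{lemma}

\subsection{Error of Quantized Factorizations}

We now combine the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:onebit}]
The lower bound for two levels follows from Lemmas~\ref{lem:dual} and~\ref{lem:two}. For the upper bound, apply Lemma~\ref{lem:primal} to $f=\sgn\cos$ and $g=\sgn\sin$. Their Fourier coefficients are $O(1/k)$, so $D_n=O(1)$.

If only $R$ is restricted, take $f=\sgn\cos$ and $g=Hf$. Then $\|g\|=1$, $\alpha(f,g)=1$ and $D_n=O(1)$, and $g$ has exponential tails by Theorem~\ref{thm:SW}. Lemma~\ref{lem:primal} gives error $\frac1\pi\log n+O(1)$, which matches Lemma~\ref{lem:dual} with $q=n$. Finally, transposing $M$ and reversing both indices leaves it unchanged. This operation exchanges the roles of $L$ and $R$ and preserves $\MaxSE$.
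\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Lemmas~\ref{lem:dual} and~\ref{lem:lower}. For $q$ above a suitable constant $q_0$, the upper bound follows by applying Lemma~\ref{lem:primal} to the functions of Lemma~\ref{lem:upper}, with $q-1$ in place of $q$ if $q$ is odd. For $q\le q_0$, it follows from Theorem~\ref{thm:onebit} once $c$ is small enough, because $\pi^2/(8G)<2$.
\end{proof}

Quantization is compatible with sparsity, and hence with binning.

\begin{corollary}\label{cor:sparse}
For $0<\zeta\le\frac12$ and $n\ge2$, there is a factorization with $O(\log^{3/2}(1/\zeta))$ levels, inner dimension $O_\zeta(n)$, and $\MaxSE(L,R)\le(1+\zeta)\frac{\log n}\pi+O_\zeta(1)$, in which every row of $L$ and every column of $R$ has $O_\zeta(\log n)$ nonzero entries.
\end{corollary}

\begin{proof}
We indicate the size of a square matrix by a subscript. Theorem~\ref{thm:main} gives a size $b=b(\zeta)\ge2$ and a factorization $M_b=L_0R_0$ with the stated number of levels and $\MaxSE(L_0,R_0)\le(1+\zeta)\frac{\log b}\pi$. We apply the recursion of \cite{DMPST}. If $M_k=LR$, and $L^{\downarrow}$ is $L$ shifted down by one row with a zero first row, then
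\begin{equation*}
M_{kb}=I_k\otimes M_b+(M_k-I_k)\otimes E_b
=\begin{pmatrix}I_k\otimes L_0&L^{\downarrow}\otimes\one\end{pmatrix}
\begin{pmatrix}I_k\otimes R_0\\R\otimes\one^T\end{pmatrix},
\end{equation*}
where $\one\in\R^b$ is the all-ones vector. The only new value is $0$, while squared norms and numbers of nonzero entries add up. Iterate up to size $b^{\lceil\log_bn\rceil}$, and keep the first $n$ rows of the left factor and the first $n$ columns of the right factor.
\end{proof}

Srinivasan and Yehudayoff \cite{SY} showed that the greater-than matrix $2M-E$ has discrepancy $(1+o(1))\frac{\pi}{2\log n}$ against complex test vectors. Our results give the constant for real test vectors.

\begin{corollary}
With $\mu$ ranging over probability distributions on the entries,
\begin{equation*}
\min_\mu\max_{u,v\in\{\pm1\}^n}\sum_{t,s}\mu_{t,s}(2M-E)_{t,s}u_tv_s=\frac{4G}{\pi\log n+O(1)}.
\end{equation*}
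\end{corollary}

\begin{proof}
By Theorem~\ref{thm:onebit}, $2M-E$ is a nonnegative combination of rank-one sign matrices of total weight $\frac\pi{4G}\log n+O(1)$. Pairing this expansion with $\mu_{t,s}(2M-E)_{t,s}$ gives the lower bound.

For the upper bound, split $[0,\pi)$ into $n$ equal arcs $I_t$. Let $f=v_t$ and $g=u_t$ on $I_t$, and extend both functions so that they change sign under a shift by $\pi$. By Lemma~\ref{lem:two},
\begin{equation*}
\sum_{t\ne s}K_{t,s}u_tv_s=\langle Hf,g\rangle\le\frac{8G}{\pi^2},
\qquad K_{t,s}=\frac1{\pi^2}\int_{I_t}\!\int_{I_s}\frac{dy\,dx}{\sin(x-y)}.
\end{equation*}
The entry $K_{t,s}$ has the sign of $t-s$, and $\sum_{t\ne s}|K_{t,s}|\ge\frac2{\pi^2}\int_{\pi/n}^\pi\frac{\pi-r}r\,dr\ge\frac2\pi(\log n-1)$. Take $\mu$ proportional to $|K|$ off the diagonal and zero on it.
\end{proof}

\section{Conclusion and Open Questions}

We showed that restricting both factors to $q$ values multiplies the leading constant of the error by $1+\exp(-\Theta(q^{2/3}))$, and we computed this factor exactly for $q=2$.

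Our upper bounds are asymptotic. They rely on random sampling and a covering map, and they save precision at the expense of a larger inner dimension. It would be useful to have explicit constructions that perform well at practical stream lengths, and to know whether sign factors of linear inner dimension can attain the constant in Theorem~\ref{thm:onebit}. We also do not know the exact constant for three levels, or whether $O((\log\log n)^{3/2})$ levels suffice for error $\frac1\pi\log n+O(1)$.

\begin{thebibliography}{99}

\bibitem{APsmooth} J.~D. Andersson and R.~Pagh. A smooth binary mechanism for efficient private continual observation. In \emph{NeurIPS}, 2023.

\bibitem{APbin} J.~D. Andersson and R.~Pagh. Streaming private continual counting via binning. arXiv:2412.07093, 2024.

\bibitem{AK} P.~Arkhipov and N.~P. Kalinin. Improved error bounds for pure differentially private continual counting via matrix factorization. arXiv:2607.08963, 2026.

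\bibitem{CKS} C.~L. Canonne, G.~Kamath, and T.~Steinke. The discrete Gaussian for differential privacy. In \emph{NeurIPS}, 2020.

\bibitem{CSS} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 14, 2011.

\bibitem{Davis} B.~Davis. On the weak type $(1,1)$ inequality for conjugate functions. \emph{Proc. Amer. Math. Soc.}, 44, 1974.

\bibitem{Denisov} S.~Denisov, H.~B. McMahan, K.~Rush, A.~Smith, and A.~Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. In \emph{NeurIPS}, 2022.

\bibitem{DMPST} K.~Dvijotham, H.~B. McMahan, K.~Pillutla, T.~Steinke, and A.~Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. In \emph{FOCS}, 2024.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

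\bibitem{DNPR} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem{Garnett} J.~B. Garnett. \emph{Bounded Analytic Functions}. Springer, 2007.

\bibitem{HKU} M.~Henzinger, N.~P. Kalinin, and J.~Upadhyay. Binned group algebra factorization for differentially private continual counting. arXiv:2504.04398, 2025.

\bibitem{NSR} M.~Henzinger, N.~P. Kalinin, and J.~Upadhyay. Normalized square root: Sharper matrix factorization bounds for differentially private continual counting. arXiv:2509.14334, 2025.

\bibitem{HKUU} M.~Henzinger, N.~Kalinin, J.~Upadhyay, and S.~Upadhyay. Tight bound on differentially private continual counting. arXiv:2612.44794.

\bibitem{HU} M.~Henzinger and J.~Upadhyay. Improved differentially private continual observation using group algebra. In \emph{SODA}, 2025.

\bibitem{Krivine} J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Adv. Math.}, 31, 1979.

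\bibitem{KP} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34, 1970.

\bibitem{Li} C.~Li, G.~Miklau, M.~Hay, A.~McGregor, and V.~Rastogi. The matrix mechanism: Optimizing linear counting queries under differential privacy. \emph{VLDB J.}, 24, 2015.

\bibitem{Moser} J.~Moser. On Harnack's theorem for elliptic differential equations. \emph{Comm. Pure Appl. Math.}, 14, 1961.

\bibitem{RT} J.~Rauch and M.~Taylor. Potential and scattering theory on wildly perturbed domains. \emph{J. Funct. Anal.}, 18, 1975.

\bibitem{SY} S.~Srinivasan and A.~Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703, 2023.

\bibitem{SW} E.~M. Stein and G.~Weiss. An extension of a theorem of Marcinkiewicz and some of its applications. \emph{J. Math. Mech.}, 8, 1959.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:dual}}

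\begin{proof}
Let $I_t=[2\pi t/n,2\pi(t+1)/n)$, and define the step functions $f_j=\sum_sR_{j,s}\one_{I_s}$ and $g_j=\sum_tL_{t,j}\one_{I_t}$. Each of them takes at most $q$ values. By the Cauchy--Schwarz inequality,
\begin{equation*}
\sum_j\langle Hf_j,g_j\rangle\le\alpha_q\sum_j\|f_j\|\|g_j\|
\le\frac{\alpha_q}n\|L\|_F\|R\|_F\le\alpha_q\MeanSE(L,R).
\end{equation*}
Since $LR=M$, the left side equals $\sum_{s\le t}\langle H\one_{I_s},\one_{I_t}\rangle$. The terms with $s=t$ vanish by antisymmetry. We sum the other terms using
\begin{equation*}
H\one_{[0,a)}(x)=\frac1\pi\log\left|\frac{\sin(x/2)}{\sin((x-a)/2)}\right|
\end{equation*}
with $a=2\pi t/n$ and $x\in I_t$. Together with $\sin\pi x\le\pi x$, this gives
\begin{equation*}
\pi\sum_j\langle Hf_j,g_j\rangle
=\int_0^1\log\sin\pi x\,dx-n\int_0^{1/n}\log\sin\pi x\,dx
\ge-\log2-\log\frac\pi n+1\ge\log n-1.\qedhere
\end{equation*}
\end{proof}

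\subsection{Proof of Lemma \ref{lem:primal}}

\begin{proof}
We first write a multiple of $M$ as the expectation of a random rank-one matrix. We then sample from this distribution and correct the sampling error exactly.

\textbf{Truncating the frequencies.}
For $X\in\R^{n\times n}$, let $\nu(X)$ be the minimum of $\sum_j|w_j|$ over all representations $X=\sum_jw_ju_jv_j^T$ with $u_j,v_j\in\{\pm1\}^n$. This is a norm. Since the cube is the convex hull of the sign vectors, $\nu(uv^T)\le\|u\|_\infty\|v\|_\infty$. Define
\begin{equation*}
(S_\theta)_{t,s}=\sin\big(\theta(t+\tfrac12)-\theta s\big),\qquad S[a,b]=\int_a^bS_\theta\,\frac{d\theta}\theta.
\end{equation*}
The addition formula for the sine gives $\nu(S_\theta)\le2\min\{1,n\theta\}$. Integrating the Dirichlet kernel gives
\begin{equation*}
\pi M=\frac\pi2E+\int_0^\pi\frac{S_\theta}{2\sin(\theta/2)}\,d\theta.
\end{equation*}
The nonnegative function $\frac1{2\sin(\theta/2)}-\frac1\theta$ has integral $\log(4/\pi)$ over $(0,\pi)$. Also, $\nu(S[0,1/n])\le2$ and $\nu(S[1,\pi])\le2\log\pi$. Hence $\nu(\pi M-S[1/n,1])\le\frac\pi2+2+2\log4<7$. Since $S[k/n,k]-S[1/n,1]=S[1,k]-S[1/n,k/n]$, we obtain for every $k\ge1$ that
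\begin{equation}\label{eq:harmonic}
\nu\big(\pi M-S[k/n,k]\big)\le7+4\log\min\{k,n\}.
\end{equation}

\textbf{A random rank-one matrix.}
Independently draw a uniform phase $x\in\T$, a uniform sign $\varepsilon$, and a frequency $\theta\in[1/n,1]$ with density $1/(\theta\log n)$. Set
\begin{equation*}
u_t=\varepsilon\,g\big(x+\varepsilon\theta(t+\tfrac12)\big),\qquad v_s=f(x+\varepsilon\theta s).
\end{equation*}
Let $c_k=-2\operatorname{Im}\big(\hat g(k)\overline{\hat f(k)}\big)$ and $\beta=\langle Hf,g\rangle$. Parseval's identity gives $\sum_{k\ge1}c_k=\beta$ and $\Ex[uv^T\mid\theta]=\sum_{k\ge1}c_kS_{k\theta}$, where both series converge absolutely. Therefore,
\begin{equation*}
\log n\cdot\Ex[uv^T]=\sum_{k\ge1}c_kS[k/n,k].
\end{equation*}
By \eqref{eq:harmonic}, the matrix $\pi\beta M-\log n\cdot\Ex[uv^T]$ has $\nu$-norm at most $D_n$. It thus equals $D_n\Ex[u'v'^T]$ for some random pair of sign vectors $(u',v')$. Let $(U,V)$ equal $(u,v)$ with probability $\log n/(\log n+D_n)$, and $(u',v')$ otherwise. Since $\|f\|,\|g\|\ge1$, we have
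\begin{equation*}
\Ex[UV^T]=\lambda M,\qquad\Ex U_t^2\le\|g\|^2,\qquad\Ex V_s^2\le\|f\|^2,
\qquad\text{where }\lambda=\frac{\pi\beta}{\log n+D_n}.
\end{equation*}

\textbf{Sampling.}
Take $r=\lceil n^2\log^3n\rceil$ independent copies $(U^j,V^j)$, and let
\begin{equation*}
X=\sum_{j=1}^rU^j(V^j)^T,\qquad Y=\lceil r\lambda\rceil M-X.
\end{equation*}
The variables $U_t$, $V_s$ and $U_tV_s$ have exponential tails, uniformly in $n$. By Bernstein's inequality and a union bound, with probability at least $3/4$ all entries of $Y$ are bounded in absolute value by an integer $d=O(\sqrt{r\log n})=O(n\log^2n)$. By Chebyshev's inequality and a union bound, with probability at least $3/4$ we have, for all $t$ and $s$,
\begin{equation*}
\sum_j(U_t^j)^2\le r\|g\|^2+O(\sqrt{nr}),\qquad\sum_j(V_s^j)^2\le r\|f\|^2+O(\sqrt{nr}).
\end{equation*}
Fix an outcome in which both events occur.

\textbf{Exact correction.}
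Write each column of $Y$ as a sum of $d$ vectors $w\in[-1,1]^n$, and write $2w=w'+w''$ with $w',w''\in[-1,1]^n$. If $f$ and $g$ are integer-valued, then so is $Y$. In that case we choose $w\in\{0,\pm1\}^n$ and $w',w''\in\{\pm1\}^n$. For the standard basis vector $e_s$, both $\one$ and $2e_s-\one$ are sign vectors, and
\begin{equation*}
4we_s^T=(w'+w'')\big(\one+(2e_s-\one)\big)^T.
\end{equation*}
This expresses $4Y$ as a sum of $4nd$ rank-one matrices. Adding four copies of each term of $X$, we obtain $4\lceil r\lambda\rceil M=L'R$ with inner dimension $4(r+nd)$ and with the required entries. Put $L=L'/(4\lceil r\lambda\rceil)$. Since $nd+\sqrt{nr}=O(r/\log n)$ and $D_n=O(\log n)$,
\begin{equation*}
\MaxSE(L,R)\le\frac{\|f\|\|g\|}\lambda\Big(1+O\Big(\frac1{\log n}\Big)\Big)
=\frac{\log n+D_n}{\pi\alpha(f,g)}+O(1).\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Lemma \ref{lem:two}}

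\begin{proof}
The Fourier series of the square waves are
\begin{equation*}
\sgn\cos x=\frac4\pi\sum_{j\ge0}\frac{(-1)^j\cos(2j+1)x}{2j+1},\qquad
\sgn\sin x=\frac4\pi\sum_{j\ge0}\frac{\sin(2j+1)x}{2j+1}.
\end{equation*}
Since $H$ maps $\cos kx$ to $\sin kx$, their alignment is $8G/\pi^2$.

For the upper bound, we may assume that $f$ and $g$ are nonconstant. Subtracting their means does not decrease $|\alpha(f,g)|$, and rescaling does not change it. We may thus take $f=\one_A-a/\pi$ and $g=\one_B-b/\pi$, where $A$ and $B$ have probabilities $a/\pi$ and $b/\pi$, and $0<a,b\le\pi/2$. Then $\pi^2\|f\|\|g\|=\sqrt{a(\pi-a)b(\pi-b)}$.

The quantity $|\langle H\one_A,\one_B\rangle|$ is largest when $B$ collects the largest or the smallest values of $H\one_A$. Theorem~\ref{thm:SW} therefore gives
\begin{equation*}
\pi^2|\langle Hf,g\rangle|\le\Psi(a,b):=\int_0^b\arsinh(\sin a\cot y)\,dy
=\int_0^b\!\int_0^a\frac{\cos x\cos y}{\sqrt{1-\cos^2x\cos^2y}}\,dx\,dy.
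\end{equation*}
The last integrand is a power series in $\cos x\cos y$ with nonnegative coefficients. Hence $\Psi(a,b)^2\le\Psi(a,a)\Psi(b,b)$ by the Cauchy--Schwarz inequality, and it suffices to treat $a=b$. By the symmetry of the integrand,
\begin{equation*}
\frac{\Psi(a,a)}{a(\pi-a)}=\frac{\int_0^a\arsinh(\cos y)\,dy}{\int_0^a(\frac\pi2-y)\,dy}.
\end{equation*}
The function $\arsinh(\cos y)$ is concave on $[0,\pi/2]$ and vanishes at $\pi/2$. So the ratio of the two integrands is nondecreasing in $y$, and the ratio of the integrals is largest at $a=\pi/2$. There it equals $8G/\pi^2$, because $\Psi(\frac\pi2,\frac\pi2)=\int_0^{\pi/2}\log\cot(y/2)\,dy=2G$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:upper}}

\begin{proof}
Let $\Gamma$ be the set of complex numbers whose real and imaginary parts are odd integers. Put $\ell=q^{2/3}$, and consider the perforated square
\begin{equation*}
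\Omega=\big\{z=x+iy:\ |x|<q,\ |y|<q,\ \dist(z,\Gamma)>e^{-\ell}\big\}.
\end{equation*}
This is a bounded connected open set containing $0$. By the uniformization theorem, there is an analytic covering map $F$ from the unit disc onto $\Omega$ with $F(0)=0$. Let $Z\in\Hardy$ be its radial limit.

Almost every value of $Z$ lies on $\partial\Omega$. Indeed, if a radial limit were in $\Omega$, the end of that radius would stay in one sheet over a small closed disc around the limit. This is impossible, because such a sheet is a compact subset of the open unit disc.

To show that $Z$ rarely lies on the outer square, we construct a harmonic barrier. Define
\begin{equation*}
k(z)=\log\Big|2\cos\frac{\pi z}2\Big|-\frac\pi2|y|=\log\big|1+e^{i\pi x-\pi|y|}\big|.
\end{equation*}
If $|y|\ge1$, then $|k(z)|\le2e^{-\pi|y|}$. If $|y|\le1$ and $z$ has distance at least $e^{-\ell}$ from the odd integers, then $|k(z)|\le C\ell$, because the zeros of the cosine are simple.

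For $0<\kappa\le1$, let $P(y)$ be the piecewise linear function that interpolates $\cosh\kappa y$ at the odd integers. Its slope jumps by $J_b=(\cosh2\kappa-1)\cosh\kappa b$ at the odd integer $b$. Set
\begin{equation*}
h(z)=P(y)+\frac1\pi\sum_{b\text{ odd}}J_b\,k(z-ib).
\end{equation*}
The series converges locally uniformly outside $\Gamma$. Its $b$-th term contains $-\frac12J_b|y-b|$, which cancels the kink of $P$ at $b$. Hence $h$ is harmonic on $\mathbb C\setminus\Gamma$.

We have $J_b\le C\kappa^2e^{|y-b|}\cosh\kappa y$. The bounds on $k$ thus give an absolute constant $C_1\ge1$ with
\begin{equation*}
|h(z)-P(y)|\le C_1\kappa^2\ell\cosh\kappa y\qquad\text{for }z\in\overline\Omega.
\end{equation*}
Choose $\kappa=(2C_1\ell)^{-1/2}$. By convexity, $P(y)\ge\cosh\kappa y$, so $h\ge\frac12\cosh\kappa y$ on $\overline\Omega$. Also, $h(0)\le\cosh1+\frac12\le3$. Since $h\circ F$ is bounded and harmonic, $\Ex h(Z)=h(0)$, and Markov's inequality yields
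\begin{equation*}
\Pr\big[|\operatorname{Im}Z|=q\big]\le12e^{-\kappa q}.
\end{equation*}
Using $h(iz)$, we get the same bound for the real part.

Let $\phi=f+ig$ be a point of $\Gamma$ inside the square that is nearest to $Z$. Then $|Z-\phi|=e^{-\ell}$ when $Z$ lies on one of the small circles, and $|Z-\phi|\le\sqrt2$ when it lies on the outer square. Hence
\begin{equation*}
\delta:=\|Z-\phi\|^2\le e^{-2\ell}+48e^{-\kappa q}\le e^{-cq^{2/3}}
\end{equation*}
for large $q$. Finally, $\|\phi\|^2\ge2$, so \eqref{eq:dist} gives $\langle Hf,g\rangle\ge\frac12\|\phi\|^2(1-\delta)\ge(1-\delta)\|f\|\|g\|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lower}}

\begin{proof}
Let $f,g$ take at most $q$ values each, with $\alpha(f,g)>0$. After centering and rescaling, which does not decrease the alignment, we may assume that both have mean zero and that $\|f\|^2=\|g\|^2=\frac12$. Let $A$ and $B$ be their sets of values. Put $\phi=f+ig$, and let $Z$ be the orthogonal projection of $\phi$ onto $\Hardy$. Then $\|Z\|\le\|\phi\|=1$, and \eqref{eq:dist} gives
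\begin{equation}\label{eq:gap}
1-\alpha(f,g)=2\|Z-\phi\|^2.
\end{equation}
For a parameter $K\ge10$, set
\begin{equation*}
\ell=Kq^{2/3},\qquad\eta=e^{-\ell},\qquad\Lambda=1+q/\sqrt\ell.
\end{equation*}
Note that $\eta\le e^{-10}$ and $q^2\eta\le1$. We assume that $\|Z-\phi\|\le\eta^5$, and we deduce that $K$ is bounded by an absolute constant. None of the constants below depends on $K$.

The proof studies the logarithmic potential of the law of $Z$. This potential is nonnegative, and it is almost harmonic away from the points of $A+iB$. Using logarithmic energy estimates in the style of Moser \cite{Moser}, we show that it then decays too slowly for $\|Z\|\le1$ to hold.

We work on the cylinder $\R\times\T$ with coordinate $\xi=\sigma+i\vartheta$, which represents the complex number $e^\xi$. Double integrals are taken with respect to $d\sigma\,d\vartheta$. Let $\mathcal P$ be the set of the at most $q^2$ points $\log(a+ib)$ with $a\in A$, $b\in B$ and $a+ib\ne0$. Define
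\begin{equation*}
\omega_p(\xi)=\min\Big\{1,\ \frac1\ell\log_+\frac{\dist(\xi,p)}{\eta^3}\Big\},\qquad
\omega=\min_{p\in\mathcal P}\omega_p,
\end{equation*}
where $\log_+=\max\{\log,0\}$. The Lipschitz function $\omega$ vanishes within distance $\eta^3$ of $\mathcal P$, and it equals $1$ at distance at least $\eta^2$ from $\mathcal P$. Moreover,
\begin{equation}\label{eq:capacity}
|\nabla\omega|^2\le\sum_{p\in\mathcal P}|\nabla\omega_p|^2\ \text{ a.e.},\qquad\iint|\nabla\omega_p|^2=\frac{2\pi}\ell.
\end{equation}
We also use the tent function $\chi(\sigma)=\max\{0,2-|\sigma|\}$ and its shifts $\chi_s(\sigma)=\chi(\sigma-s)$.

\begin{fact}\label{fact:potential}
There is a smooth function $N\ge0$ on the cylinder, with $\Delta N\ge0$, such that $N$ and $\mathcal E(\sigma)=\frac{e^{2\sigma}}{2\pi}\int_0^{2\pi}N(\sigma,\vartheta)\,d\vartheta$ have the following properties:
\begin{enumerate}
\item[(a)] $\iint\omega^2e^{2\sigma}\Delta N\le\eta$;
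\item[(b)] $\int_\R\mathcal E(\sigma)\,d\sigma\le2$;
\item[(c)] $\mathcal E\ge c/q$ on some interval $[s_0-1,s_0+1]$.
\end{enumerate}
\end{fact}

The function $N_0(\xi)=\Ex\log|1-Ze^{-\xi}|$ is nonnegative because $Z\in\Hardy$, and it is at most $e^{-\sigma}\Ex|Z|$. Its distributional Laplacian is $2\pi$ times the law of $\log Z$ on the event $Z\ne0$. Let $N$ be the convolution of $N_0$ with a smooth probability density supported within distance $\eta^4$ of the origin.

If $Z\ne0$ and $|Z-\phi|\le\eta^4|Z|$, then $\log Z$ is within distance $2\eta^4$ of $\mathcal P$. After the convolution, this event contributes to $\Delta N$ only where $\omega=0$. On the remaining event, $|Z|\le\eta^{-4}|Z-\phi|$. This proves (a), since
\begin{equation*}
\iint\omega^2e^{2\sigma}\Delta N\le2\pi e^{2\eta^4}\eta^{-8}\|Z-\phi\|^2\le7\eta^2\le\eta.
\end{equation*}

The mean of $N_0$ over $\vartheta$ is $\Ex\log_+(|Z|e^{-\sigma})$. Consequently,
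\begin{equation}\label{eq:mean}
e^{2\sigma}\,\Ex\log_+\big(|Z|e^{-\sigma-1}\big)\le\mathcal E(\sigma)\le e^{2\sigma}\,\Ex\log_+\big(|Z|e^{-\sigma+1}\big).
\end{equation}
The right side has integral $e^2\|Z\|^2/4\le2$, which proves (b).

The variable $\max\{|f|,|g|\}$ takes at most $2q$ values and has second moment at least $\frac12$. Hence some $r>0$ satisfies $r^2\Pr[|\phi|\ge r]\ge\frac1{4q}$. By Markov's inequality,
\begin{equation*}
r^2\Pr\big[|Z|\ge r/2\big]\ge\frac1{4q}-4\eta^{10}\ge\frac1{8q}.
\end{equation*}
Now (c) follows from the left side of \eqref{eq:mean}, with $s_0=\log r-4$.

\begin{fact}\label{fact:circle}
There is a $\sigma_0$ such that $\eta+e^{2\sigma_0}N(\sigma_0,\vartheta)\ge q^{-1}e^{-C\Lambda}$ for all $\vartheta$.
\end{fact}

Let $W=N+\eta e^{-2\sigma}$ and $U_0=\log W$. Then
\begin{equation*}
\Delta U_0+|\nabla U_0|^2=\frac{\Delta W}W\le4+\frac{e^{2\sigma}\Delta N}\eta.
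\end{equation*}
Multiply by $\varphi^2$, where $\varphi=\omega\chi_{s_0}$, and integrate by parts. By Fact~\ref{fact:potential}(a),
\begin{equation*}
\iint\varphi^2|\nabla U_0|^2\le2\iint\varphi\,|\nabla\varphi|\,|\nabla U_0|+C.
\end{equation*}
With \eqref{eq:capacity}, this implies $\iint\varphi^2|\nabla U_0|^2\le4\iint|\nabla\varphi|^2+C\le C\Lambda^2$.

The set of $\sigma$ for which $\omega(\sigma,\cdot)$ is not identically $1$ has measure at most $2q^2\eta^2\le1$. Hence some $\sigma_0\in[s_0-1,s_0+1]$ satisfies $\int_0^{2\pi}|\nabla U_0(\sigma_0,\vartheta)|^2d\vartheta\le C\Lambda^2$. On this circle, $U_0$ varies by at most $C\Lambda$. By Fact~\ref{fact:potential}(c), the maximum of $e^{2\sigma_0}W$ on the circle is at least $c/q$, and Fact~\ref{fact:circle} follows.

To carry this bound to larger $\sigma$, we restrict attention to the strip $0<\vartheta<\pi/2$, which represents the first quadrant. From now on, all double integrals are over this strip. We use the weight $\psi(\vartheta)=\sin2\vartheta$, which discounts points near the coordinate axes. The next fact relies on $A+iB$ being a product set.

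\begin{fact}\label{fact:product}
The quantity $v_s=\iint\chi_s^2\psi^2|\nabla\omega|^2$ satisfies $v_s\le C\Lambda^2$ and $\int_\R\sqrt{v_s}\,ds\le C\Lambda$.
\end{fact}

The first bound is immediate from \eqref{eq:capacity}. For the second, define
\begin{equation*}
Q(s)=\sum_{a\in A\cup B,\ |a|\le e^{s+3}}a^2e^{-2s}.
\end{equation*}
Each nonzero $a$ contributes $e^6/2$ to the integral of $Q$, so $\int_\R Q\le e^6q$.

A point $p=\log(a+ib)$ affects $v_s$ only if $e^{s-3}\le|a+ib|\le e^{s+3}$. If there is no such point, then $v_s=0$. Otherwise $Q(s)\ge e^{-6}/2$. On the support of $\nabla\omega_p$, we have $|\psi|\le2|ab|/(a^2+b^2)+2\eta^2$. Summing over the relevant points and using \eqref{eq:capacity}, we obtain
\begin{equation*}
v_s\le\frac C\ell\Big(\sum_{a,b}a^2b^2e^{-4s}+q^2\eta^4\Big)\le\frac C\ell\,Q(s)^2.
\end{equation*}
Thus $\int\sqrt{v_s}\,ds\le Cq/\sqrt\ell$, as claimed.

The function $h=e^{-2\sigma}\psi$ is positive and harmonic on the strip. Let $\Theta$ be the set of angles $\vartheta\in(0,\pi/2)$ for which $\omega(\cdot,\vartheta)$ is identically $1$. Its complement in $(0,\pi/2)$ has measure at most $2q^2\eta^2\le2\eta$. Define
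\begin{equation*}
U=\log\Big(\eta+\frac Nh\Big),\qquad\Phi(\sigma)=\int_\Theta\psi^2\,U(\sigma,\vartheta)\,d\vartheta.
\end{equation*}

\begin{fact}\label{fact:decay}
If $\sigma_0\le\sigma_1\le\sigma_0+1/\eta$, then $\Phi(\sigma_0)-\Phi(\sigma_1)\le C\Lambda$.
\end{fact}

Taking the Laplacian of $he^U=N+\eta h$ gives
\begin{equation}\label{eq:pde}
\operatorname{div}(\psi^2\nabla U)-4\psi^2\partial_\sigma U+\psi^2|\nabla U|^2
=\frac{\psi^2\Delta N}{N+\eta h}\le\frac{e^{2\sigma}\Delta N}\eta.
\end{equation}
Since $N$ is smooth and nonnegative, $\psi|\nabla U|$ is bounded on every bounded range of $\sigma$. We may therefore differentiate $\Phi$ under the integral sign, and $\psi^2\nabla U$ vanishes at the edges of the strip. Put
\begin{equation*}
y_s^2=\iint\omega^2\chi_s^2\psi^2|\nabla U|^2,\qquad
b_s=\frac1\eta\iint\omega^2\chi_s^2e^{2\sigma}\Delta N,\qquad
\rho=4\chi^2+2\chi\chi',
\end{equation*}
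with $y_s\ge0$. By Fact~\ref{fact:potential}(a), $0\le b_s\le4$ and $\int b_s\,ds\le\frac{16}3$. Also, $|\rho|\le10\chi$ and $\int\rho=\frac{64}3$. Multiplying \eqref{eq:pde} by $\omega^2\chi_s^2$, integrating by parts, and applying the Cauchy--Schwarz inequality to the term containing $\nabla\omega$, we get
\begin{equation*}
y_s^2-\iint\rho(\sigma-s)\,\omega^2\psi^2\,\partial_\sigma U\le2y_s\sqrt{v_s}+b_s.
\end{equation*}
Consider the second term on the left. The angles outside $\Theta$ contribute at most $C\sqrt\eta\,y_s$ to it in absolute value, again by Cauchy--Schwarz. The angles in $\Theta$ contribute
\begin{equation}\label{eq:xs}
x_s=-\int\rho(\sigma-s)\Phi'(\sigma)\,d\sigma,\qquad\text{and}\qquad
|x_s|\le10\int\chi_s|\Phi'|\,d\sigma\le Cy_s.
\end{equation}
It follows that, for an absolute constant $C_2$,
\begin{equation}\label{eq:key}
\tfrac12y_s^2+x_s\le C_2v_s+C_2\eta+b_s.
\end{equation}

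We draw two conclusions from \eqref{eq:key}. First, $x_s\ge-Cy_s$ and $v_s\le C\Lambda^2$ imply that $y_s\le C\Lambda$ for every $s$. By \eqref{eq:xs}, $\Phi$ then varies by at most $C\Lambda$ on every interval of length $4$. So the function $\widetilde\Phi(s)=\int\rho(\sigma-s)\Phi(\sigma)\,d\sigma$ satisfies
\begin{equation}\label{eq:average}
\big|\widetilde\Phi(s)-\tfrac{64}3\Phi(s)\big|\le C\Lambda.
\end{equation}
Second, we have
\begin{equation*}
x_s\le C\sqrt{v_s}+C_2\eta+b_s.
\end{equation*}
This follows from \eqref{eq:key} if $\frac12y_s^2\ge C_2v_s$, and from \eqref{eq:xs} otherwise. Since $\widetilde\Phi'(s)=-x_s$, integrating over $[\sigma_0,\sigma_1]$ and using Fact~\ref{fact:product} gives $\widetilde\Phi(\sigma_0)-\widetilde\Phi(\sigma_1)\le C\Lambda$. Together with \eqref{eq:average}, this proves Fact~\ref{fact:decay}.

\textbf{Main proof.}
Let $w=\int_\Theta\psi^2d\vartheta$, which lies in $[\frac12,1]$. Since $\psi\le1$, Fact~\ref{fact:circle} gives
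\begin{equation*}
\Phi(\sigma_0)/w\ge-\log q-C\Lambda.
\end{equation*}
By Fact~\ref{fact:potential}(b), some $\sigma_1\in[\sigma_0,\sigma_0+1/\eta]$ has $\mathcal E(\sigma_1)\le2\eta$. By the concavity of the logarithm,
\begin{equation*}
\Phi(\sigma_1)/w\le\log\Big(\eta+\frac1w\int_\Theta\psi\,e^{2\sigma_1}N(\sigma_1,\vartheta)\,d\vartheta\Big)
\le\log\big(\eta+4\pi\mathcal E(\sigma_1)\big)\le-\ell+C.
\end{equation*}
Fact~\ref{fact:decay} now implies
\begin{equation*}
Kq^{2/3}=\ell\le\log q+C\big(1+q/\sqrt\ell\big)\le C_3q^{2/3}
\end{equation*}
for an absolute constant $C_3$. This is false for $K=C_3+10$. For this value of $K$, we conclude that $\|Z-\phi\|>\eta^5$, and \eqref{eq:gap} gives $1-\alpha(f,g)\ge e^{-10Kq^{2/3}}$.
\end{proof}

\end{document}
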